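# Fair Clustering via Sampling: Cost $1+\delta$ with $\Theta(K/\delta^2)$ Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $K$-means clustering requires choosing the cluster centers together with an alignment of the protected groups. The best polynomial-time guarantee for this problem is three times the optimal cost, even when ordinary $K$-means can be solved almost exactly. We show that a constant factor more clusters removes this loss, and we determine the factor. Our algorithm, Fair Clustering via Sampling (FCS), returns a perfectly fair clustering with $O(K/\delta^2)$ clusters whose cost is at most $1+\delta$ times that of the best perfectly fair clustering with $K$ clusters. The number of clusters does not depend on the sample size, the dimension or the number of groups. For two groups, the same guarantee holds at every fairness level. Conversely, reaching this cost with $K/(400\delta^2)$ clusters is NP-hard in general metrics, and a polynomial dependence on $1/\delta$ is necessary in Euclidean space too. Since $O(K\log(1/\delta))$ clusters suffice without fairness, fairness makes the trade-off between accuracy and the number of clusters exponentially worse.

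## 1. Introduction

When clusters are used to make decisions about people, each protected group should be represented in every cluster in proportion to its size (Chierichetti et al., 2017). Under this requirement a point can no longer simply join its nearest center. Kim et al. (2025) express the fair $K$-means cost as the cost of aligning the groups plus an ordinary $K$-means cost on the aligned points. Their algorithm, Fair Clustering via Alignment (FCA), alternates between the two terms and aims at the optimal cost for a given fairness level. We ask what it takes to reach that cost in polynomial time.

**Related works for fair clustering.** Let $\tau$ be the approximation ratio of an ordinary $K$-means algorithm. Pre-processing methods match the groups and then cluster (Chierichetti et al., 2017; Schmidt et al., 2019; Böhm et al., 2020). Post-processing methods reassign points to fair-unaware centers (Bera et al., 2019). Both lose constant factors.

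For Euclidean data and probabilistic assignments, Song et al. (2024) obtained a ratio arbitrarily close to $1+4\tau$. Cheng et al. (2026) improved this to $1+2\tau$, and proved that ratios below $3$ are NP-hard for general proportion constraints. Kim et al. (2025) state the ratio $\tau+2$ for FCA. Their proof applies the triangle inequality to squared distances, and we do not rely on it. None of these bounds is below $3$.

The known routes to the ratio $1+\delta$ are expensive in other ways. One can spend time exponential in $K$ (Bandyapadhyay et al., 2020). One can also drop the limit on the number of clusters and approximate a Wasserstein barycenter (Wang & Xie, 2025), whose support may be as large as the data.

**Related works on extra clusters.** Allowing more than $K$ clusters is a classical relaxation (Lin & Vitter, 1992). For ordinary $K$-means, $O(K\log(1/\delta))$ clusters give the ratio $1+\delta$ (Makarychev et al., 2016; Hsu & Telgarsky, 2016). These arguments let each point move to a better center independently of the others, which fairness forbids.

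**Our contributions.** We find the corresponding trade-off for fair clustering.

⋄ We give a polynomial-time algorithm with ratio $1+\delta$, no fairness violation and $O(K/\delta^2)$ clusters (Theorem 4.1). To our knowledge, it is the first with ratio $1+\delta$ and $O_\delta(K)$ clusters, even for two groups.

⋄ We prove that $\Omega(K/\delta^2)$ clusters are necessary in general metrics, and $K/\delta^{\Omega(1)}$ in Euclidean space, unless NP has efficient algorithms (Theorem 5.1).

⋄ Our main tool is a sampling theorem for optimal transport with multiplicative error, in which one sample serves any number of groups (Theorem 3.2).

⋄ We show that no alignment chosen independently of $K$ has such a guarantee. For two groups aligned by optimal transport, the best ratio attainable with extra clusters is exactly $3/2$ (Proposition 3.1).

## 2. Preliminaries

**Notations.** There are $G$ protected groups. Group $s$ is a probability distribution $\mathbb P_s$ on finitely many points of a metric space with distance $\rho$. It has weight $\pi_s>0$, where $\sum_s\pi_s=1$. In the *metric setting*, centers are chosen from a finite candidate set $\mathcal F$ given in the input. In the *Euclidean setting*, they are arbitrary points of $\mathbb R^d$, and $d$ is part of the input.

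For a coupling $\gamma$, let $\operatorname{cost}(\gamma)=\sum_{x,c}\gamma(x,c)\rho(x,c)^2$. We write $W^2(\mathbb P,\nu)$ for the least cost of a coupling of $\mathbb P$ and $\nu$. All constants in $O(\cdot)$ are absolute.

**Clustering objective function.** Following Kim et al. (2025), assignments are probabilistic: $\mathcal A_s(x)_k$ is the fraction of the point $x$ of group $s$ assigned to the center $\mu_k$. The cost is
$$C(\boldsymbol\mu,\mathcal A)=\sum_s\pi_s\sum_x\mathbb P_s(x)\sum_k\mathcal A_s(x)_k\,\rho(x,\mu_k)^2 .$$
The metric setting includes $K$-median, because the square root of a metric is a metric.

**Definition of fair clustering.** Let $\nu_s(k)=\sum_x\mathbb P_s(x)\mathcal A_s(x)_k$. A clustering is *perfectly fair* if $\nu_s$ does not depend on $s$. Perfectly fair $K$-means thus minimizes $\sum_s\pi_sW^2(\mathbb P_s,\nu)$ over distributions $\nu$ with at most $K$ atoms. It is also known as the $K$-sparse Wasserstein barycenter problem.

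We treat weaker constraints in a common form. A *fairness constraint* consists of nonzero *templates* $t^1,\dots,t^T\in\mathbb R_+^G$ and a polyhedron $\mathcal M\subset\mathbb R^T$. A clustering is *fair* if there are $w(k,i)\ge0$ such that
$$\nu_s(k)=\sum_i w(k,i)\,t^i_s\quad\text{for all }s,k,\qquad \Big(\sum_k w(k,i)\Big)_{i\le T}\in\mathcal M .$$
The main examples are the following.

- Perfect fairness has the single template $(1,\dots,1)$.
- The fairness level $\sum_k|\nu_0(k)-\nu_1(k)|\le\varepsilon$ of Kim et al. has the templates $(1,1),(1,0),(0,1)$, with total weight at least $1-\varepsilon/2$ on the first.
- Lower and upper bounds on group proportions (Bera et al., 2019) define a polyhedral cone, whose extreme rays are the templates. Their number is bounded when $G$ is fixed.

We assume that a fair clustering exists. Let $\mathrm{OPT}_K$ be the least cost of a fair clustering with at most $K$ clusters.

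## 3. Relaxation of the fair clustering objective

Section 3.1 shows that extra clusters do not rescue an alignment chosen in advance. Section 3.2 introduces a relaxation that depends on $K$ and shows that its solutions can be made sparse. All proofs are in Appendix A.

### 3.1. Case of a fixed alignment

Consider two groups in the Euclidean setting under perfect fairness. An *alignment* is a coupling $\mathbb Q$ of $\mathbb P_0$ and $\mathbb P_1$. The best $K$-clustering that keeps aligned pairs together costs
$$C_K(\mathbb Q)=\min_{\mu_1,\dots,\mu_K}\mathbb E_{\mathbb Q}\Big[\pi_0\pi_1\|X_0-X_1\|^2+\min_k\|\pi_0X_0+\pi_1X_1-\mu_k\|^2\Big].\tag{1}$$
The decomposition of Kim et al. (2025) says that $\mathrm{OPT}_K=\min_{\mathbb Q}C_K(\mathbb Q)$. (The coefficient $\pi_0\pi_1$ agrees with their Theorem 3.1; their Theorem 3.3 prints $2\pi_0\pi_1$.) Fairlet methods fix $\mathbb Q$ by minimizing the first term alone.

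**Proposition 3.1 (Limits of a fixed alignment).** *Let $K'\in\mathbb N$ and $\eta>0$ be arbitrary.*

1. *Every optimal transport coupling $\mathbb Q$ satisfies $C_{K^2}(\mathbb Q)\le\frac32\mathrm{OPT}_K$ for all $K$.*
2. *There is an instance whose unique optimal transport coupling has $C_{K'}(\mathbb Q)\ge(\frac32-\eta)\mathrm{OPT}_2$.*
3. *There is an instance with $n$ points per group in which every alignment satisfies $C_{K'}(\mathbb Q)\ge(\frac65-\eta)\mathrm{OPT}_2$ or $\inf_{K''}C_{K''}(\mathbb Q)\ge\frac65\mathrm{OPT}_n$.*

### 3.2. Case of an alignment that depends on $K$

We use the standard facility location relaxation with the fairness constraint added. Its nonnegative variables are $\gamma_s(x,\mu)$, $w(\mu,i)$ and $y_\mu$, for $\mu\in\mathcal F$:
$$\begin{aligned}\min\ \sum_s\pi_s\operatorname{cost}(\gamma_s)\quad\text{s.t.}\quad&\sum_\mu\gamma_s(x,\mu)=\mathbb P_s(x),\qquad\sum_x\gamma_s(x,\mu)=\sum_iw(\mu,i)t_s^i,\\&\gamma_s(x,\mu)\le y_\mu\mathbb P_s(x),\qquad\sum_\mu y_\mu\le K,\qquad\Big(\sum_\mu w(\mu,i)\Big)_i\in\mathcal M.\end{aligned}\tag{2}$$
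Its value is at most $\mathrm{OPT}_K$, since $y$ may be the indicator of an optimal set of centers. A solution is a fair clustering, but it may use every candidate. We reduce the number of centers by the following procedure.

**Resampling.** Let $\nu$ be a positive measure on a finite set $\mathcal S$ of *sites*, which are points of the metric space with repetitions allowed. Let $y:\mathcal S\to\mathbb R_+$ satisfy $\sum_cy_c\le J$. Suppose that $\mathcal S$ is partitioned into at most $J$ *strata* $\mathcal S_j$, each with a point $h_j$ called its *hub*. Whenever a site $c$ and an index $j$ appear together, $c\in\mathcal S_j$. Define
$$d_c=\rho(c,h_j),\qquad m_j=\nu(\mathcal S_j),\qquad r_j=\frac1{m_j}\sum_{c\in\mathcal S_j}\nu(c)d_c,\qquad H=\sum_c\nu(c)d_c^2 .$$
With the convention $0/0=0$, the *score* of a site is
$$\sigma_c=y_c+\frac{\nu(c)}{m_j}+\frac{\nu(c)d_c}{m_jr_j}+J\,\frac{\nu(c)(d_c+r_j)^2}{H}.\tag{3}$$
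Jensen's inequality gives $\sum_c\nu(c)(d_c+r_j)^2\le4H$, so $\sum_c\sigma_c\le7J$.

Fix $b\ge1$ and probabilities $q_c\ge\min(1,b\sigma_c)$. Independently for each site, let $\omega_c=1/q_c$ with probability $q_c$, and $\omega_c=0$ otherwise. Let $\theta_j$ be the largest number in $[0,1]$ such that
$$\theta_j\sum_{c\in\mathcal S_j}\omega_c\nu(c)\le m_j,\qquad\theta_j\sum_{c\in\mathcal S_j}\omega_c\nu(c)d_c\le m_jr_j.\tag{4}$$
The *resampled measure* $\hat\nu$ gives mass $\theta_j\omega_c\nu(c)$ to each site $c$ and puts the rest of $m_j$ on $h_j$. Every stratum therefore keeps its mass exactly.

**Theorem 3.2 (Sampling theorem).** *There is an absolute constant $C_0\ge1$ with the following property. If $\gamma$ is a coupling of a finitely supported $\mathbb P$ and $\nu$ such that $\gamma(x,c)\le y_c\mathbb P(x)$ for all $x,c$, then*
$$\mathbb E\,W^2(\mathbb P,\hat\nu)\le\operatorname{cost}(\gamma)+C_0\sqrt{\frac{H\,(\operatorname{cost}(\gamma)+H)}{b}} .$$

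The procedure never looks at $\mathbb P$ or $\gamma$. Hence one sample serves all groups, and their errors add by linearity of expectation.

**Remark 3.3 (Comparison to other sampling arguments).** The condition $\gamma\le y\mathbb P$ implies that the sample covers each point up to a relative error of about $b^{-1/2}$. This is the soft-covering phenomenon of information theory (Wyner, 1975; Cuff, 2013). It gives an error proportional to the squared diameter, which is not bounded in terms of $\mathrm{OPT}_K$, because uncovered mass may have to travel far.

We instead repair the coupling by exchanging mass between strata. The dual of the repair problem has one variable per stratum. Although these variables are unbounded, they affect the error only through a family of functions that is bounded in terms of local distances and has VC dimension at most $J$. The scores (3) are modeled on sensitivity sampling (Langberg & Schulman, 2010), and the dimension bound adapts a linearization used by Kalai (2003) for choice functions.

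## 4. Proposed algorithm

### 4.1. FCS: Fair Clustering via Sampling

FCS has three phases. In the Euclidean setting, it first takes $\mathcal F$ to be the set of means of all multisets of $\lceil3/\delta\rceil$ data points.

**Phase 1: Solving the relaxation.** Solve (2). Also compute $K$ hubs in $\mathcal F$ by an ordinary $K$-means algorithm with constant ratio $\tau$ (e.g., Gupta & Tangwongsan, 2008), applied to the pooled data $\sum_s\pi_s\mathbb P_s$.

**Phase 2: Sampling cluster centers.** The sites are the pairs $c=(\mu,i)$ with $w(\mu,i)>0$. Such a site is located at $\mu$ and has $y_c=y_\mu$. A stratum consists of the sites with a given template and a given nearest hub, and $J=TK$.

Let $\nu_s(c)=w(c)t^i_s$. Let $\sigma^s$ be the scores (3) of $\nu_s$, extended by zero off its support. Resample $w$ with
$$q_c=\min\big(1,\ b\max_s\sigma_c^s\big),\qquad b=\big(2C_0(3+2\tau)/\delta\big)^2,$$
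and call the result $\hat w$. Mass placed on a hub keeps the template of its stratum.

**Phase 3: Aligning the groups.** Let $\hat\nu_s(\mu)=\sum_i\hat w(\mu,i)t^i_s$. Assign each group by an optimal transport plan from $\mathbb P_s$ to $\hat\nu_s$.

Set $N_0=7bK$ under perfect fairness and $N_0=7bGTK$ otherwise. FCS repeats Phases 2 and 3 independently $\lceil16/\delta\rceil$ times. It returns the cheapest clustering among the runs that sampled at most $2N_0$ sites.

### 4.2. Theoretical validity of FCS

**Theorem 4.1 (Approximation guarantee).** *Let $\delta\in(0,1]$. With probability at least $2/3$, FCS returns a fair clustering of cost at most $(1+\delta)\mathrm{OPT}_K$. The number of clusters is*

1. *$O(K/\delta^2)$ under perfect fairness, for any number of groups;*
2. *$O(K/\delta^2)$ for two groups, at any fairness level $\varepsilon$;*
3. *$O(GTK/\delta^2)$ for a general constraint with $T$ templates.*

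*In the metric setting, the running time is polynomial in the input size and $1/\delta$. In the Euclidean setting, it is polynomial in the input size for each fixed $\delta$.*

**Remark 4.2 (Relation to FCA).** For two groups under perfect fairness, gluing the plans of Phase 3 along their common marginal gives an alignment. Alternating minimization of (1) from this starting point never increases the cost, so FCS is an initialization under which FCA inherits Theorem 4.1. If the groups are uniform and of equal size, the best alignment for fixed centers is a perfect matching. The assignment can then be taken deterministic.

## 5. Optimality of the number of clusters

**Theorem 5.1 (Lower bounds).** *Consider perfect fairness with $\delta^{-O(1)}$ disjoint groups of equal size. Given an instance, $K$ and $v>0$, it is NP-hard to distinguish $\mathrm{OPT}_K\le v$ from $\mathrm{OPT}_{K'}>(1+\delta)v$ in each of the following cases.*

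1. *The metric setting with $K'=\lfloor K/(400\delta^2)\rfloor$, for any fixed $\delta\le1/20$.*
2. *The Euclidean setting with $K'=\lfloor K/\delta^{c_0}\rfloor$, for an absolute $c_0>0$ and any sufficiently small fixed $\delta$.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 4.1(1) is therefore optimal in the metric setting, up to an absolute constant.

The reduction follows the covering reductions of Lund & Yannakakis (1994) and Feige (1998), with a different soundness analysis. With $\beta K$ centers, a typical point is near about $\beta$ of them. Ordinary clustering needs only one of these, which fails with probability about $e^{-\beta}$. Fair clustering needs their masses to add up to the mass of the point, and this sum fluctuates by about $\beta^{-1/2}$.

## 6. Conclusion and discussion

The optimal fair $K$-means cost can be approached in polynomial time, with no fairness violation, by using a constant factor more clusters. For perfect fairness in general metrics this factor is $\Theta(1/\delta^2)$. Proposition 3.1 shows that the alignment has to depend on $K$ for this to be possible, which supports the case of Kim et al. (2025) against pre-processing.

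Three questions remain open. Our lower bounds use many groups, so two groups may allow a better dependence on $\delta$. In the Euclidean setting, the exponent of $1/\delta$ is known only to lie between $c_0$ and $2$. Finally, for general proportion bounds our number of clusters grows with $G$.

## Impact Statement

This work is theoretical and concerns proportional fairness only. Except in the case noted in Remark 4.2, fairness is exact for probabilistic assignments, and so holds in expectation when each person is placed in a single cluster.

## Appendix A. Proofs of the theorems

### A.1. Proof of Proposition 3.1

**Part 1.** Take an optimal fair $K$-clustering and draw a label $k_s$ from $\mathcal A_s(X_s)$. Let $v_s=\mathbb E\|X_s-\mathbb E[X_s\mid k_s]\|^2$, and let $V$ be the minimum over alignments of the first term of (1).

The two labels have the same law, so we may couple $X_0$ and $X_1$ to be independent given a common label. For this coupling, the identity
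$$\sum_s\pi_s\|x_s-\mu\|^2=\pi_0\pi_1\|x_0-x_1\|^2+\|\pi_0x_0+\pi_1x_1-\mu\|^2$$
gives $\mathrm{OPT}_K\ge V+\pi_0^2v_0+\pi_1^2v_1$.

Now let $(X_0,X_1)\sim\mathbb Q$. The vector $\sum_s\pi_s\mathbb E[X_s\mid k_s]$ takes at most $K^2$ values. It approximates $\sum_s\pi_sX_s$ with mean squared error at most $(\sum_s\pi_s\sqrt{v_s})^2$. This is at most $\sum_s\pi_sv_s\le\mathrm{OPT}_K$, and also at most $2\sum_s\pi_s^2v_s\le2(\mathrm{OPT}_K-V)$. Averaging the two bounds and adding $V$ proves the claim.

**Parts 2 and 3.** Let $n$ be even, $a_i=(-1)^i$ and $t^2>2$. The two groups have equal weights and are uniform on $\{(a_i,te_i)\}_{i\le n}$ and $\{(-a_i,te_i)\}_{i\le n}$ in $\mathbb R^{1+n}$. The centers $(\pm1,0)$ show that $\mathrm{OPT}_2\le t^2$. The centers $(0,te_i)$ show that $\mathrm{OPT}_n\le1$.

Let $\lambda$ be the mass that an alignment $\mathbb Q$ puts on pairs with equal index. The first term of (1) is at least $\lambda+(1-\lambda)t^2/2$, with equality when $\lambda=1$. Hence the optimal transport coupling is unique and has $\lambda=1$.

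Each pair with equal index pays at least $1$ in the first coordinate. In the other coordinates, a cluster of mass $m$ has mean $tu$ with $\sum_iu_i=1$ and $0\le u_i\le1/(nm)$. Thus $m\|tu\|^2\le t^2/n$, and
$$C_{K'}(\mathbb Q)\ge\lambda+t^2(1-K'/n).$$
Part 2 follows by taking $t^2$ close to $2$ and $n$ large. For Part 3, take $t^2=4$ and $n\ge K'/\eta$. If $\lambda\ge4/5$, the first alternative holds. Otherwise the first term of (1) is at least $2-\lambda\ge6/5$. ∎

### A.2. Proof of Theorem 3.2

For a measure $\alpha$ and a function $f$, write $\langle\alpha,f\rangle=\int f\,d\alpha$. We regard the atom of $\hat\nu$ at $h_j$ as an additional site of stratum $j$, with $d=0$. Let $\hat\nu_j$ be the part of $\hat\nu$ in stratum $j$. By (4), it has mass $m_j$ and $\langle\hat\nu_j,d\rangle\le m_jr_j$. Define
$$D_{xj}=\rho(x,h_j),\qquad R_j=\frac1{m_j}\sum_x\sum_{c\in\mathcal S_j}\gamma(x,c)D_{xj},\qquad A=\sum_{x,c}\gamma(x,c)D_{xj}^2 .$$
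The triangle inequality and Jensen's inequality give
$$A\le2\operatorname{cost}(\gamma)+2H,\qquad\sum_{x,c}\gamma(x,c)(D_{xj}+R_j)^2\le4A.\tag{5}$$
The triangle inequality also lets us write
$$\rho(x,c)^2=D_{xj}^2+d_c^2+e(x,c),\qquad|e(x,c)|\le2D_{xj}d_c.\tag{6}$$
By (5), it suffices to prove $\mathbb EW^2(\mathbb P,\hat\nu)\le\operatorname{cost}(\gamma)+O(\sqrt{AH/b})$.

**Step 1: Trimming the sampled coupling.** For $\ell:\mathcal S\to\mathbb R_+$, let $|\ell|=\sum_c\ell(c)$. Let $\theta(\ell)$ be the largest number in $[0,1]$ with $\theta(\ell)\sum_c\omega_c\ell(c)\le|\ell|$. Call $\ell$ *spread* if $\ell(c)\le17\sigma_c|\ell|$ for all $c$. We claim that every spread $\ell$ satisfies
$$\mathbb E[\omega_c(1-\theta(\ell))]\le22/\sqrt b\quad\text{for all }c.\tag{7}$$

This is trivial for $\ell=0$, so normalize $|\ell|=1$. The left side equals $\mathbb E[1-\theta(\ell)\mid\omega_c>0]$, and
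$$1-\theta(\ell)\le\Big(\sum_{c'}(\omega_{c'}-1)\ell(c')\Big)_+ .$$
Sites with $q_{c'}=1$ contribute nothing to the sum. All other sites have $\ell(c')/q_{c'}\le17/b$. So the term $c'=c$ is at most $17/b$. The sum of the remaining terms is independent of $\omega_c$, with mean zero and variance at most $17/b$. Since $17/b+\sqrt{17/b}\le22/\sqrt b$, (7) follows.

The following functions are spread:

- $\gamma(x,\cdot)$ for each $x$, because $\gamma(x,c)\le y_c\mathbb P(x)$;
- $\nu\mathbf 1_{\mathcal S_j}$ and $\nu d\,\mathbf 1_{\mathcal S_j}$, by (3);
- $\ell_j(c)=\mathbf 1_{\mathcal S_j}(c)\big(\nu(c)/16+\sum_{x:D_{xj}>16R_j}\gamma(x,c)\big)$, because $\ell_j\le17\nu/16$ and $|\ell_j|\ge m_j/16$.

Note that $\theta_j=\min\{\theta(\nu\mathbf 1_{\mathcal S_j}),\theta(\nu d\,\mathbf 1_{\mathcal S_j})\}$, and that $|\ell_j|\le m_j/8$ by Markov's inequality. Put
$$\gamma'(x,c)=\omega_c\gamma(x,c),\qquad\gamma''(x,c)=\gamma'(x,c)\min\{\theta_j,\ \theta(\gamma(x,\cdot)),\ \theta(\ell_j)\}.$$
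Then $\gamma''$ has three properties.

(a) Its marginals are at most $\mathbb P$ and $\hat\nu$.

(b) In stratum $j$, it gives mass at most $m_j/8$ to the pairs with $D_{xj}>16R_j$. It also gives mass at most $m_j/8$ to the pairs with $d_c>8r_j$, by Markov's inequality for $\hat\nu_j$.

(c) $\mathbb E[\gamma'-\gamma'']\le88\gamma/\sqrt b$ entrywise, by four applications of (7).

**Step 2: Completing a partial coupling.** Consider $0\le\eta\le\gamma''$ and $z(x,j)\ge0$ such that
$$\sum_c\eta(x,c)+\sum_jz(x,j)=\mathbb P(x)\quad\text{for all }x,\tag{8}$$
$$\sum_x\sum_{c\in\mathcal S_j}\eta(x,c)+\sum_xz(x,j)=m_j\quad\text{for all }j.\tag{9}$$
Here $\eta$ is the part of the sampled coupling that we keep, and $z$ sends the remaining mass to strata. Define
$$U(x,j)=D_{xj}^2+16r_jD_{xj},\qquad V(c)=d_c^2+32R_j(d_c+8r_j),\qquad \kappa(x,c)=\rho(x,c)^2-V(c).$$
We claim that
$$W^2(\mathbb P,\hat\nu)\le\langle\eta,\kappa\rangle+\langle z,U\rangle+\langle\hat\nu,V\rangle.\tag{10}$$

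Fix $j$. Let $\eta_j$ be the part of $\eta$ in stratum $j$, let $I=z(\cdot,j)$, and let $E$ be $\hat\nu_j$ minus the second marginal of $\eta_j$. By (a) and (9), $I$ and $E$ are nonnegative and have the same mass $u$. If $u=0$, there is nothing to complete.

*Case $u\ge m_j/4$.* Add $I\otimes E/u$ to $\eta_j$. By (6), the integral of $e$ increases by at most
$$2\langle I,D\rangle\langle E,d\rangle/u\le8r_j\langle I,D\rangle.$$

*Case $0<u<m_j/4$.* Now $\eta_j$ has mass more than $3m_j/4$. By (b), it contains a part $\eta^\circ$ of mass $u$ on which $D_{xj}\le16R_j$ and $d_c\le8r_j$. Let $I^\circ$ and $E^\circ$ be its marginals. Replace $\eta^\circ$ by $(I\otimes E^\circ+I^\circ\otimes E)/u$. The integral of $e$ increases by at most
$$16r_j\langle I,D\rangle+32R_j\langle E,d\rangle+256R_jr_ju.\tag{11}$$

Thus (11) bounds the increase in both cases. The integrals of $D^2$ and $d^2$ depend only on the marginals. By (6), the completed plan in stratum $j$ therefore costs at most
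$$\operatorname{cost}(\eta_j)+\langle I,U\rangle+\langle E,V\rangle=\langle\eta_j,\kappa\rangle+\langle I,U\rangle+\langle\hat\nu_j,V\rangle.$$
By (8), the completed plans together form a coupling of $\mathbb P$ and $\hat\nu$. Summing over $j$ proves (10).

**Step 3: Duality.** Minimizing the right side of (10) over $(\eta,z)$ is a bounded linear program. It is feasible: take $\eta=0$ and $z(x,j)=\gamma(x,\mathcal S_j)$. Introduce a multiplier $\phi_j$ for each constraint (9), and set
$$a_\phi(x)=\min_i\{U(x,i)-\phi_i\},\qquad g_\phi(x,c)=\big(a_\phi(x)+\phi_j-\kappa(x,c)\big)_+ ,$$
where $i$ ranges over all strata.

By (a), every $\eta$ with $0\le\eta\le\gamma''$ can be extended to satisfy (8). In the Lagrangian, it is optimal to send the remaining mass of $x$ to a stratum attaining $a_\phi(x)$. Minimizing over $\eta$ entrywise then gives the value
$$\sum_j\phi_jm_j+\langle\mathbb P,a_\phi\rangle-\langle\gamma'',g_\phi\rangle+\langle\hat\nu,V\rangle.$$
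The first two terms equal $\sum_{x,c}\gamma(x,c)(a_\phi(x)+\phi_j)$, which is at most $\langle\gamma,\kappa+g_\phi\rangle$. Moreover, $\langle\gamma,\kappa\rangle=\operatorname{cost}(\gamma)-\langle\nu,V\rangle$. Strong duality now yields
$$W^2(\mathbb P,\hat\nu)\le\operatorname{cost}(\gamma)+\langle\hat\nu-\nu,V\rangle+\sup_\phi\langle\gamma-\gamma'',g_\phi\rangle.\tag{12}$$

On each stratum, $V$ is a constant plus a nonnegative function that vanishes at the hub. The masses of $\hat\nu$ and $\nu$ agree on each stratum, and $\mathbb E\hat\nu(c)\le\nu(c)$ for $c\in\mathcal S$. Hence $\mathbb E\langle\hat\nu-\nu,V\rangle\le0$.

Since $a_\phi(x)+\phi_j\le U(x,j)$, equation (6) gives, for every $\phi$,
$$0\le g_\phi(x,c)\le16r_jD_{xj}+2D_{xj}d_c+32R_j(d_c+8r_j)\le\Lambda(x,c),$$
where $\Lambda(x,c)=256(D_{xj}+R_j)(d_c+r_j)$. By (c), (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\sup_\phi\langle\gamma'-\gamma'',g_\phi\rangle\le\frac{88}{\sqrt b}\langle\gamma,\Lambda\rangle=O\big(\sqrt{AH/b}\big).$$
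In view of (12), it remains to prove
$$\mathbb E\sup_\phi\langle\gamma-\gamma',g_\phi\rangle=O\big(\sqrt{AH/b}\big).\tag{13}$$

**Step 4: The VC dimension.** Let $\mathcal G_\phi=\{(x,c,t):0\le t<g_\phi(x,c)\}$. We show that this family has VC dimension at most $J$.

For a triple with $t\ge0$, put $\alpha_i=U(x,i)-\kappa(x,c)-t$. The triple lies in $\mathcal G_\phi$ exactly when $\phi_i-\alpha_i<\phi_j$ for all $i$. Given finitely many triples and finitely many vectors $\phi$, for all large $M$ this condition is equivalent to
$$\sum_i\exp(-M\alpha_i)\exp(M\phi_i)<\exp(M\phi_j).$$
This is a homogeneous linear inequality in the vector $(\exp(M\phi_i))_i$, with coefficients that depend only on the triple. Homogeneous open halfspaces in $\mathbb R^J$ shatter at most $J$ vectors. So at most $J$ triples are shattered.

**Step 5: Chaining.** We use two standard facts.

- (Haussler, 1995.) Under any probability measure, a set family of VC dimension at most $J$ has a $u$-cover, in measure of symmetric difference, of size at most $(O(1)/u)^J$ for $0<u\le1$.
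- (Dudley, 1967.) Let $\mathcal B\subset\mathbb R^m$ be bounded, with Euclidean covering numbers $N(u)$. For independent uniform signs $\epsilon_i$, we have $\mathbb E\sup_{v\in\mathcal B}\sum_i\epsilon_iv_i=O\big(\int_0^\infty\sqrt{\log N(u)}\,du\big)$.

Let $f_c(\phi)=\sum_x\gamma(x,c)g_\phi(x,c)$ and $\Lambda_c=\sum_x\gamma(x,c)\Lambda(x,c)$, so that $0\le f_c\le\Lambda_c$. In this step, $c$ ranges only over sites with $q_c<1$, since the others do not contribute to (13). By symmetrization,
$$\mathbb E\sup_\phi\sum_c(1-\omega_c)f_c(\phi)\le2\,\mathbb E\sup_\phi\sum_c\epsilon_c\omega_cf_c(\phi).$$

Condition on $\omega$ and let $S^2=\sum_c\omega_c^2\Lambda_c^2$. We may assume $S>0$. Let $\mathbb M$ be the probability measure on triples with density $\omega_c^2\Lambda_c\gamma(x,c)/S^2$ on $0\le t\le\Lambda(x,c)$. Then
$$\sum_c\omega_c^2\big(f_c(\phi)-f_c(\phi')\big)^2\le\sum_c\omega_c^2\Lambda_c\sum_x\gamma(x,c)|g_\phi-g_{\phi'}|(x,c)=S^2\,\mathbb M(\mathcal G_\phi\triangle\mathcal G_{\phi'}).$$
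So the set of vectors $(\omega_cf_c(\phi))_c$ has diameter at most $S$. By Step 4 and the first fact, $N(uS)\le(O(1)/u^2)^J$ for $0<u\le1$. The second fact bounds the conditional expectation by $O(S\sqrt J)$.

Finally, the Cauchy–Schwarz inequality gives
$$\Lambda_c^2\le256^2\,\nu(c)(d_c+r_j)^2\sum_x\gamma(x,c)(D_{xj}+R_j)^2,$$
while $q_c\ge bJ\nu(c)(d_c+r_j)^2/H$ whenever $\Lambda_c>0$. By (5),
$$\mathbb ES^2=\sum_c\frac{\Lambda_c^2}{q_c}=O\Big(\frac{AH}{bJ}\Big).$$
This proves (13), and with it the theorem. ∎

### A.3. Proof of Theorem 4.1

Consider first the metric setting, and one run of Phases 2 and 3.

**Fairness.** Resampling preserves the mass of each stratum, and hence the total weight of each template. Each $\hat\nu_s$ is therefore a probability measure, and $\hat w$ certifies that the output is fair.

**Cost.** Split $\gamma_s(x,\mu)$ among the sites $(\mu,i)$ in proportion to $w(\mu,i)t^i_s$. This gives a coupling of $\mathbb P_s$ and $\nu_s$ with the same cost and with entries at most $y_c\mathbb P_s(x)$. Also $\sum_cy_c\le J$.

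On each stratum, $\nu_s$ is a constant multiple of $w$, and (4) is unchanged by positive scaling. Thus $\hat\nu_s$ is exactly the resampled measure of $\nu_s$, and Theorem 3.2 applies to every group.

Let $H_s$ be the value of $H$ for $\nu_s$. For all $x$ and $c$ we have $d_c\le\rho(x,c)+\min_j\rho(x,h_j)$. The value of (2) and the optimal fair-unaware cost are both at most $\mathrm{OPT}_K$, so
$$\sum_s\pi_sH_s\le(2+2\tau)\mathrm{OPT}_K.$$
The expected cost of the run is therefore at most
$$\mathrm{OPT}_K+\frac{C_0}{\sqrt b}\sum_s\pi_s\big(\operatorname{cost}(\gamma_s)+H_s\big)\le\Big(1+\frac\delta2\Big)\mathrm{OPT}_K.$$
By Markov's inequality, the cost is at most $(1+\delta)\mathrm{OPT}_K$ with probability at least $\delta/4$.

**Number of clusters.** In general $\sum_c\max_s\sigma_c^s\le7GJ$. Under perfect fairness all groups have the same scores, and the sum is at most $7K$. The number of sampled sites thus has mean and variance at most $N_0$. By Chebyshev's inequality, it exceeds $2N_0$ with probability at most $1/N_0\le\delta/8$.

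A run meets both bounds with probability at least $\delta/8$, so all runs fail with probability at most $\exp(-2)<1/3$. The output has at most $2N_0+K$ centers, which gives the three stated bounds. The algorithm makes one call to a $K$-means algorithm and solves $O(G/\delta)$ linear programs of polynomial size.

**Euclidean setting.** View a cluster as a probability distribution. The mean of $p$ independent draws from it, used as its center, has expected cost $1+1/p$ times the cost of its centroid (Inaba et al., 1994). Restricting centers to $\mathcal F$ therefore increases $\mathrm{OPT}_K$ by a factor of at most $1+\delta/3$. Run the metric algorithm with accuracy $\delta/3$, and note that $(1+\delta/3)^2\le1+\delta$. ∎

### A.4. Proof of Theorem 5.1

A *Label Cover* instance consists of a $\Delta$-regular bipartite multigraph on $n$ vertices and a map $f_{e,u}:[L]\to[L]$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $(i_u)_u$ *satisfies* $e=uv$ if $f_{e,u}(i_u)=f_{e,v}(i_v)$.

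For every $\eta\in(0,1/2)$ there are $L,\Delta\le\eta^{-O(1)}$ for which it is NP-hard to distinguish two cases (Arora et al., 1998; Raz, 1998; Feige, 1998).

- **Yes:** some labeling satisfies every edge.
- **No:** no labeling satisfies more than an $\eta$ fraction of the edges.

The usual instances are biregular. Duplicating vertices makes them regular without changing their value, and repeating labels equalizes the alphabets.

**A covering instance.** Fix $\beta\ge1$ and take $\eta=1/(256\beta^2)$. Decompose the edges into $\Delta$ perfect matchings. Let $\mathcal H$ be a $4$-wise independent family of maps $\chi:[L]\to\{\pm1\}$, of size $L^{O(1)}$.

For each matching and each $\chi\in\mathcal H$, form a group of $n$ *elements* $(e,\chi,\pm1)$, where $e$ ranges over the matching. There are $G=\Delta|\mathcal H|\le(2\beta)^{O(1)}$ groups.

The *candidates* are the pairs $(u,i)$ of a vertex and a label. For every $e\ni u$ and every $\chi$, the candidate $(u,i)$ *covers* the element $(e,\chi,\pm\chi(f_{e,u}(i)))$. The sign is $+$ if $u$ is a left vertex and $-$ otherwise. Each candidate covers exactly one element of each group.

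For weights $w$ on the candidates, let $w[p]$ be the total weight of the candidates covering the element $p$. Put $g=1/(56\sqrt\beta)$.

**Lemma A.1.** *In the Yes case, some $n$ candidates cover every element exactly once. In the No case, any $w\ge0$ with total weight $n$ and at most $\beta n$ nonzero entries satisfies*
$$\sum_p\min(1,w[p])\le Gn(1-g).$$

*Proof.* In the Yes case, take the candidates $(u,i_u)$ of a satisfying labeling.

In the No case, call $\{i:w(u,i)>0\}$ the *list* of $u$. At most $n/8$ vertices have lists longer than $8\beta$, and they meet at most a quarter of the edges.

For $e=uv$, let $z_u,z_v\in\mathbb R_+^L$ be the images of the measures $w(u,\cdot),w(v,\cdot)$ under $f_{e,u},f_{e,v}$. Suppose both lists have length at most $8\beta$ and the supports of $z_u$ and $z_v$ intersect. Then random labels from the lists satisfy $e$ with probability at least $1/(64\beta^2)$. Such edges form at most a fraction $64\beta^2\eta=1/4$ of all edges.

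For at least half of the edges, therefore, $z_u$ and $z_v$ have disjoint supports of size at most $8\beta$ each. Fix such an edge, and let $z=z_u-z_v$. The two elements $(e,\chi,\pm1)$ have $w[p]=(\|z\|_1\pm\langle\chi,z\rangle)/2$. Their deviations $|1-w[p]|$ add up to at least
$$\max\big\{\,\big|\|z\|_1-2\big|,\ |\langle\chi,z\rangle|\,\big\}.$$
If $\|z\|_1\le1$, this is at least $1$. Otherwise $\|z\|_2\ge1/(4\sqrt\beta)$. For a uniformly random $\chi$, the variable $Y=\langle\chi,z\rangle$ has $\mathbb EY^2=\|z\|_2^2$ and $\mathbb EY^4\le3\|z\|_2^4$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\|z\|_2}{\sqrt3}\ge\frac1{7\sqrt\beta}.$$
There are $Gn/2$ pairs $(e,\chi)$, so $\sum_p|1-w[p]|\ge Gn/(28\sqrt\beta)$. Since $\sum_pw[p]=Gn$, exactly half of this sum is $\sum_p(1-w[p])_+$. ∎

**Part 1.** The data are the elements, with uniform weights, and $\mathcal F$ is the set of candidates. A candidate is at distance $1$ from each element it covers. All other distinct pairs are at distance $2$. Let $K=n$, $v=1$ and $\beta=1/(400\delta^2)$.

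In the Yes case, $\mathrm{OPT}_K=1$. In the No case, take a perfectly fair clustering with at most $\beta n$ centers. Let $w(c)/n$ be the fraction of each group assigned to $c$. At most a fraction $\min(1,w[p])$ of the element $p$ is served at distance $1$, and the rest pays $4$. By Lemma A.1, the cost is at least
$$1+3g=1+\tfrac{60}{56}\delta>1+\delta.$$

**Part 2.** Let $\beta\ge4$ be a perfect square and $\lambda=g/L$. Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_p$, one for each element $p$. We build $G+1$ groups of $nL$ points each.

- Each original group contains $\mathbf e_0+\mathbf e_p$ for each of its $n$ elements, and $nL-n$ copies of the origin.
- One extra group contains the point $\lambda\sum_{p\text{ covered by }c}\mathbf e_p$ for each candidate $c$.

Give every point unit mass, which only rescales the cost. Suppose that cluster $k$ of a perfectly fair clustering takes mass $w_k>0$ from each group. Write $w_kB_k(p)$ for the mass that it takes from $\mathbf e_0+\mathbf e_p$, and let $S_k=\sum_pB_k(p)$. Then
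$$0\le B_k(p)\le1,\qquad S_k\le G,\qquad\sum_kw_kB_k(p)=1,\qquad\sum_kw_kS_k=Gn.$$
Let $A_k$ be the mean of the extra group within the cluster, and identify $B_k$ with $\sum_pB_k(p)\mathbf e_p$. With the centers at the centroids, which is optimal, the cost is
$$2Gn+nL\lambda^2G-\frac{\Phi}{G+1},\qquad\text{where}\quad\Phi=\sum_kw_k\big(S_k^2+\|B_k+A_k\|^2\big).\tag{14}$$
Let $\Phi_0=n(G^2+G+2\lambda G)$, and let $v$ be the value of the cost (14) at $\Phi=\Phi_0$. Then $0<v\le3Gn$. Set $K=n+1$.

In the Yes case, form one cluster from each of the $n$ chosen candidates and the elements it covers. Put all remaining points in one more cluster. This clustering is perfectly fair and has $\Phi\ge\Phi_0$, so $\mathrm{OPT}_K\le v$.

In the No case, take a perfectly fair clustering with at most $\beta n$ clusters. Let $Z=\sum_kw_kS_k(1-S_k/G)\ge0$. We have
$$\sum_kw_kS_k^2=G^2n-GZ,\qquad\sum_kw_k\|B_k\|^2\le Gn,\qquad\sum_kw_k\|A_k\|^2\le nL\lambda^2G.$$
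It remains to bound the cross term. Since $A_k$ is an average of points of the extra group, some candidate $c_k$ satisfies
$$\langle A_k,B_k\rangle\le\lambda\sum_{p\text{ covered by }c_k}B_k(p).$$
For each $k$, place weight $w_kS_k/G$ on $c_k$, and call the resulting weights $w'$. They have total $n$ and at most $\beta n$ nonzero entries. Because $w_kB_k(p)\le w_kS_k/G+w_kB_k(p)(1-S_k/G)$, every element $p$ satisfies
$$\sum_{k:\,c_k\text{ covers }p}w_kB_k(p)\le\min(1,w'[p])+\sum_kw_kB_k(p)(1-S_k/G).$$
Summing over $p$ and applying Lemma A.1 gives
$$\sum_kw_k\langle A_k,B_k\rangle\le\lambda\big(Gn(1-g)+Z\big).$$
Combining the four estimates,
$$\Phi\le\Phi_0-2\lambda Gng+nL\lambda^2G-(G-2\lambda)Z\le\Phi_0-\frac{Gng^2}{L}.$$
The cost is therefore at least
$$v+\frac{ng^2}{2L}\ge\Big(1+\frac{g^2}{6LG}\Big)v\ge(1+\beta^{-C_1})\,v$$
for an absolute constant $C_1$.

Given a small $\delta$, let $\beta$ be the largest perfect square with $\beta^{-C_1}>\delta$. Then $\beta n\ge\beta K/2\ge K/\delta^{c_0}$ with $c_0=1/(2C_1)$, and the number of groups is $\delta^{-O(1)}$. ∎
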